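\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\REp}{\mathbb{R}^d_{+}}
\newcommand{\REpp}{\mathbb{R}^d_{++}}
\newcommand{\OBJ}{\mathcal{O}}
\newcommand{\WPP}{\succsim}
\newcommand{\PP}{\succ}
\newcommand{\EFF}{\mathrm{EFF}}
\newcommand{\WST}{\mathrm{WST}}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}

\begin{document}
\mainmatter
\title{The Multi-objective Coordination Ratio\\ from a Min-Max Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ismaili showed that, for a normal-form game of length $L$ with a fixed number
$d$ of objectives and positive efficient outcomes, the multi-objective
coordination ratio is computable in $O(L^{4d-2})$ arithmetic operations, and in
$O(L^4\log L)$ if $d=2$. I give a short, self-contained proof based on one
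min-max formula. It yields $O(L^{2d})$, which implies both bounds.
\end{abstract}

\section{Introduction}

When agents care about several objectives at once, their payoffs are vectors
\cite{blackwell,shapley}, and the welfare lost at equilibrium is no longer
described by one number. Ismaili \cite{ismaili15} describes it by a set of
vectors, the multi-objective coordination ratio (MO-CR). The main theorem of
that paper computes this set from the normal form in polynomial time, for a
fixed number of objectives. Its proof builds the MO-CR one equilibrium outcome
at a time, and so has to represent, prune and bound a sequence of intermediate
Pareto fronts. These fronts can be avoided: the MO-CR is the solution set of $d$
explicit equations, and one can simply try all the candidate solutions.

Section~\ref{sec:ratio} recalls the MO-CR and states the equations.
Section~\ref{sec:computation} turns them into an algorithm. Earlier work is
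discussed next to the step it concerns. Appendix~\ref{app:proofs} contains the
proofs, which use no outside result.

A multi-objective (MO) game has agents $N=\{1,\ldots,n\}$, finite non-empty
action-sets $A^i$, and objectives $\OBJ=\{1,\ldots,d\}$, where $d\geq1$ is a
constant. Agent $i$ receives the vector $v^i(a)\in\REp$ at the action-profile
$a\in A=A^1\times\cdots\times A^n$. The \emph{normal form} lists these vectors
and has length $L=n|A|d$. As in \cite{ismaili15}, arithmetic operations and
comparisons take unit time.

Write $y\WPP x$ if $y_k\geq x_k$ for all $k\in\OBJ$, and $y\PP x$ if moreover
$y\neq x$. For $X\subseteq\REp$, the sets $\EFF[X]$ and $\WST[X]$ consist of the
maximal and of the minimal elements of $X$ in this order.

\begin{definition}[Pareto-Nash equilibrium \cite{shapley}]
A profile $a\in A$ belongs to $\PN$ if no agent $i$ has an action $b^i\in A^i$
with $v^i(b^i,a^{-i})\PP v^i(a)$, where $a^{-i}$ lists the actions of the other
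agents.
\end{definition}

\section{The Multi-objective Coordination Ratio}\label{sec:ratio}

The welfare of a profile is $u(a)=\sum_{i\in N}v^i(a)$. One compares the
\emph{equilibrium outcomes} $\CE=u(\PN)$ with the \emph{efficient outcomes}
$\CF=\EFF[u(A)]$ through the componentwise quotients $y/z$. For these to be
defined, I keep throughout the assumption of \cite{ismaili15} that efficient
outcomes have positive components: $\CF\subseteq\REpp$.

\begin{definition}[MO-CR \cite{ismaili15}]\label{def:mocr}
For finite sets $Y\subseteq\REp$ and $Z\subseteq\REpp$, let
$$R[Y,Z]=\{\rho\in\REp \mid \forall y\in Y,\ \exists z\in Z,\ y/z\WPP\rho\}.$$
The MO-CR of a game is $\EFF[R[\WST[\CE],\CF]]$.
\end{definition}

Suppose that a ratio $\rho_j$ is demanded on every objective $j\neq k$, and
write $\rho_{-k}$ for these $d-1$ demands. How much can still be guaranteed on
objective $k$? Each $y$ takes its best $z$ among those meeting the demands, and
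the worst $y$ decides. With $\max\emptyset=-\infty$, this reads:
\begin{equation}\label{eq:f}
f_k(\rho_{-k})\;=\;\min_{y\in Y}\;\max\left\{\frac{y_k}{z_k}\;\middle|\;
z\in Z,\ \ \frac{y_j}{z_j}\geq\rho_j\text{ for all }j\neq k\right\}.
\end{equation}

\begin{lemma}[Equations of the MO-CR]\label{lem:equations}
Let $Y\subseteq\REp$ and $Z\subseteq\REpp$ be finite and non-empty. For every
$\rho\in\REp$:
$$\rho\in\EFF[R[Y,Z]]\quad\Leftrightarrow\quad
\forall k\in\OBJ,\ \ \rho_k=f_k(\rho_{-k}).$$
\end{lemma}

The principle behind Lemma~\ref{lem:equations} is the classical
$\varepsilon$-constraint characterization of efficiency (see Chankong and Haimes
\cite{chankong}): a point is efficient exactly when it optimizes each objective
subject to not worsening the others. The point here is that, for $R[Y,Z]$, these
constrained problems have the closed form (\ref{eq:f}), which one pass over
$Y\times Z$ evaluates.

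\section{Computation of the MO-CR}\label{sec:computation}

I keep the two phases of \cite{ismaili15}. Phase~1 extracts $Y=\WST[\CE]$ and
$Z=\CF$ from the game, and Phase~2 computes $\EFF[R[Y,Z]]$. Only Phase~2 changes.

\subsection{Computation for Normal Forms}

Phase~1 is done by pairwise comparisons. For Phase~2, note that every finite
value of $f_k$ is one of the quotients $y_k/z_k$. Hence
Algorithm~\ref{alg:main} tries these quotients for the first $d-1$ components,
reads the last component from its equation, and checks the other equations.
(For $d=1$, the loop runs once, on the empty tuple.)

\begin{algorithm}[ht]
\KwIn{finite non-empty sets $Y\subseteq\REp$ and $Z\subseteq\REpp$}
\KwOut{the vectors of $\EFF[R[Y,Z]]$}
$G_k\leftarrow\{y_k/z_k\mid y\in Y,\ z\in Z\}$, for each $k<d$\;
\ForEach{$(\rho_1,\ldots,\rho_{d-1})\in G_1\times\cdots\times G_{d-1}$}{
  $\rho_d\leftarrow f_d(\rho_{-d})$\;
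  \textbf{if} $\rho_d\geq0$ and $\rho_k=f_k(\rho_{-k})$ for all $k<d$
  \textbf{then output} $\rho$\;
}
\caption{Solving the equations of the MO-CR}\label{alg:main}
\end{algorithm}

\begin{theorem}[Computation of the MO-CR]\label{th:main}
Fix $d\geq1$.
\begin{enumerate}
\item[(a)] For non-empty $Y\subseteq\REp$ and $Z\subseteq\REpp$ of sizes $q$ and
$m$, Algorithm~\ref{alg:main} lists $\EFF[R[Y,Z]]$ in time $O((qm)^d)$.
\item[(b)] For an MO normal form of length $L$ with $\CF\subseteq\REpp$, the
MO-CR is computable in time $O(L^{2d})$.
\end{enumerate}
\end{theorem}

Since $2d\leq 4d-2$, part (b) gives the bound $O(L^{4d-2})$ of
\cite[Theorem~1]{ismaili15}. For $d=2$ it gives $O(L^4)$, hence also the second
bound $O(L^4\log_2L)$ of that theorem.

\begin{example}[A run with two objectives]
Take $Y=\{(2,6),(3,2)\}$ and $Z=\{(4,12),(8,6)\}$. The quotients $y/z$ are
$(\frac12,\frac12)$ and $(\frac14,1)$ for the first $y$, and $(\frac34,\frac16)$
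and $(\frac38,\frac13)$ for the second. The four iterations are:
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{r|cccc}
$\rho_1\in G_1$       & $1/4$ & $3/8$       & $1/2$       & $3/4$\\
\hline
$\rho_2=f_2(\rho_1)$  & $1/3$ & $1/3$       & $1/6$       & $-\infty$\\
$f_1(\rho_2)$         & $3/8$ & $3/8$       & $1/2$       & \\
output                & none  & $(3/8,1/3)$ & $(1/2,1/6)$ & none
\end{tabular}
\end{center}
\end{example}

\textbf{Earlier proofs.}
The proof in \cite[Appendix~D.1]{ismaili15} sets up an algebra of unions of
cones, shows that pruning dominated summits preserves such a union, and expands
$R[Y,Z]$ into $m^q$ cones. It then runs a dynamic program on this expansion,
bounds the size of every intermediate front, and maintains the fronts by
insertion, with a separate bound for $d=2$. The later paper
\cite[Theorem~5]{ismaili18} keeps the same algorithm and the same time
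$O((qm)^{2d-1})$. Algorithm~\ref{alg:main} needs none of these steps, because it
accepts or rejects each candidate without looking at any other. I do reuse one
observation from the proof of \cite[Theorem~3]{ismaili15}: the components of a
vector of the MO-CR are quotients $y_k/z_k$, and the first $d-1$ determine the
last. There it is derived from the expansion and serves to count. Here it is
read off Lemma~\ref{lem:equations} and serves to enumerate.

\textbf{Related algorithms.}
Ranging over thresholds on $d-1$ objectives while optimizing the last one is the
pattern of $\varepsilon$-constraint methods, such as that of Laumanns, Thiele
and Zitzler \cite{laumanns}. Also, $R[Y,Z]$ is the region attained by all $q$
sets $\{y/z\mid z\in Z\}$, so Phase~2 asks for one level of an empirical
attainment function. Fonseca et al.\ \cite{fonseca} give efficient specialized
algorithms for such functions in dimensions two and three.
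Algorithm~\ref{alg:main} aims at one short proof for all fixed $d$, and I do not
claim that its exponent is the best available.

\subsection{Computation for Compact Representations}

For compactly represented games, the scheme of \cite[Theorem~2]{ismaili15}
assumes algorithms that supply small approximations $E$ of $\CE$ and $F$ of
$\CF$, and then computes $\EFF[R[E,F]]$. Theorem~\ref{th:main}(a) applies to any
finite non-empty $E\subseteq\REp$ and $F\subseteq\REpp$. Thus
Algorithm~\ref{alg:main} can perform this last step, with the same output, in
time $O((|E||F|)^d)$ instead of $O((|E||F|)^{2d-1})$.

\section{Prospects}

Algorithm~\ref{alg:main} visits its whole grid even when the MO-CR is small, and
it is not polynomial when $d$ is part of the input. It would be interesting to
obtain from Equation~(\ref{eq:f}), with an equally short proof, a running time
governed by the size of the output.

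\begin{thebibliography}{7}

\bibitem{blackwell}
Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific
Journal of Mathematics 6(1), 1--8 (1956)

\bibitem{chankong}
Chankong, V., Haimes, Y.Y.: Multiobjective Decision Making: Theory and
Methodology. North-Holland (1983)

\bibitem{fonseca}
Fonseca, C.M., Guerreiro, A.P., L\'opez-Ib\'a\~nez, M., Paquete, L.: On the
computation of the empirical attainment function. In: EMO 2011. LNCS, vol. 6576,
pp. 106--120. Springer (2011)

\bibitem{ismaili15}
Ismaili, A.: Efficiency in multi-objective games. arXiv:1506.04251 (2015)

\bibitem{ismaili18}
Ismaili, A.: On existence, mixtures, computation and efficiency in
multi-objective games. arXiv:1809.04979 (2018)

\bibitem{laumanns}
Laumanns, M., Thiele, L., Zitzler, E.: An adaptive scheme to generate the Pareto
front based on the epsilon-constraint method. Dagstuhl Seminar Proceedings 04461
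(2005)

\bibitem{shapley}
Shapley, L.S.: Equilibrium points in games with vector payoffs. Naval Research
Logistics Quarterly 6(1), 57--61 (1959)

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Equations: Proof of Lemma~\ref{lem:equations}}

\begin{proof}
Write $R=R[Y,Z]$. A minimum is at least $\rho_k$ when all its terms are, and a
maximum when some term is. So, for each $\rho\in\REp$ and each single $k\in\OBJ$,
Definition~\ref{def:mocr} says:
\begin{equation}\label{eq:member}
\rho\in R\quad\Leftrightarrow\quad\rho_k\leq f_k(\rho_{-k}).
\end{equation}
Let $\rho\in\EFF[R]$. Then $\rho_k\leq f_k(\rho_{-k})$ for every $k$. By
(\ref{eq:member}), raising $\rho_k$ to $f_k(\rho_{-k})$ keeps the vector in $R$,
so maximality forces equality.

Conversely, let $\rho$ satisfy the $d$ equations. Then $\rho\in R$ by
(\ref{eq:member}). If $\sigma\in R$ and $\sigma\WPP\rho$, then for every $k$:
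$$\sigma_k\;\leq\;f_k(\sigma_{-k})\;\leq\;f_k(\rho_{-k})\;=\;\rho_k,$$
because higher demands can only remove terms from the maxima in (\ref{eq:f}).
Hence $\sigma=\rho$, and $\rho$ is maximal. \qed
\end{proof}

\subsection{Correctness and Time: Proof of Theorem~\ref{th:main}}

\begin{proof}
(a) Every output lies in $\REp$ and solves the $d$ equations. Conversely, a
solution $\rho\in\REp$ has $\rho_k\in G_k$ for all $k<d$, since $f_k$ takes its
values in $G_k\cup\{-\infty\}$. It is therefore output, exactly once. By
Lemma~\ref{lem:equations}, the algorithm lists $\EFF[R[Y,Z]]$.

There are at most $(qm)^{d-1}$ iterations. Each evaluates (\ref{eq:f}) at most
$d$ times, at cost $O(qm)$ per evaluation, for a total of $O((qm)^d)$. The sets
$G_k$ are needed only if $d\geq2$, and then the time $O((qm)^2)$ to build them,
discarding duplicates by pairwise comparisons, is within this bound.

(b) The values of $u$ take time $O(L)$. To find $\PN$, compare each of the
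$n|A|\leq L$ vectors $v^i(a)$ with the $|A^i|\leq L$ vectors $v^i(b^i,a^{-i})$.
Pairwise comparisons among at most $|A|\leq L$ outcomes then give the sets
$Y=\WST[\CE]$ and $Z=\CF\neq\emptyset$. So Phase~1 takes time $O(L^2)$, and
$q,m\leq L$. If $Y$ is empty, then $R[Y,Z]=\REp$ has no maximal element and the
MO-CR is empty. Otherwise, part (a) computes it in time
$O((qm)^d)=O(L^{2d})$. \qed
\end{proof}

\end{document}
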